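# ON OPTIMAL CONFIDENCE LIMITS FOR THE OPTIMAL BANDWIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely the data can locate the risk-minimizing bandwidth of a kernel regression estimate, if the answer must be valid for every regression function. The design is circular with $T$ points, the kernel is a smooth density, and the noise is Gaussian with known variance.

For a kernel with monotone transfer function, a lower confidence limit is obtained from the slope of Mallows' criterion. It is most accurate among all valid limits at every function, smooth or not, whose risk curve has a single nondegenerate minimum. The error in this statement is of second order: $T^{-1/5}$ for smooth functions, apart from logarithms. Hence a selector that never oversmooths more than half of the time must, at such functions and to this order, undersmooth by any given amount at least as often as Mallows' criterion. For the same kernels the best upper limit is a plug-in rule, with relative error $T^{-1/2}$ at sufficiently smooth functions. Without monotonicity, we find the exact asymptotic expected length of the shortest valid interval at smooth functions.

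The basis is a dimension-free theorem. A nonnegative quadratic functional of a Gaussian mean has an upper confidence limit that is uniformly most accurate, to second order in its effective rank.

## 1. Introduction.

Suppose that we observe
$$Y(t)=m(t/T)+\varepsilon(t),\qquad t=0,\dots,T-1,$$
where the $\varepsilon(t)$ are independent $N(0,\sigma^2)$ variables and $\sigma$ is known. For notational convenience let $T=2N+1$. Expand $Y/\sigma$ in the real orthonormal Fourier basis, using $j>0$ for cosines and $j<0$ for sines. This gives
$$y_j=\theta_j+\xi_j,\qquad |j|\le N,$$
with independent standard normal $\xi_j$. We call $\theta$ the signal. As $m$ varies, $\theta$ ranges over all of $\mathbb R^T$.

Let $w$ be a symmetric density with transfer function $W(u)=\int w(x)e^{-2\pi iux}dx$. The kernel estimate with bandwidth $\beta$ multiplies $y_j$ by $W(\beta j)$. That is, it convolves the trigonometric interpolant of the data with $\beta^{-1}w(\cdot/\beta)$. This is the form to which Chiu (1990) reduces the estimate for a circular design. In units of $\sigma^2$, the risk is
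$$R(\beta)=\sum_j\{1-W(\beta j)\}^2\theta_j^2+\sum_jW^2(\beta j).\tag{1.1}$$
As in Härdle, Hall and Marron (1988), bandwidths are taken from $B=[T^{-1+\delta},T^{-\delta}]$, with $0<\delta<1/5$ fixed. Let $\beta_*=\beta_*(\theta)$ be the smallest minimizer of $R$ on $B$, and put $\nu=1/\beta_*$. Mallows' criterion is (1.1) with $y_j^2-1$ in place of $\theta_j^2$. Its minimizer on $B$ is denoted by $\hat\beta$.

For smooth $m$, the relative error of $\hat\beta$ is asymptotically normal and of order $T^{-1/10}$ [Rice (1984), Härdle, Hall and Marron (1988)]. Chiu (1990) traced the long left tail of $\hat\beta$ to a weighted sum of chi-squared variables with only about $T^{1/5}$ degrees of freedom. He also proposed using the distribution to form a confidence interval for the optimal bandwidth.

Selectors with relative error $T^{-1/2}$ at very smooth functions soon followed [e.g., Chiu (1991)]. In density estimation, Hall and Marron (1991) gave lower bounds on the rate, and Fan and Marron (1992) found the best constant in the root-$T$ case. These results suggest that the variability of Mallows' criterion is a removable defect. Loader (1999) argued instead that it reflects real uncertainty about the bandwidth, which plug-in rules hide by oversmoothing.

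We determine this uncertainty by finding the best confidence limits for $\beta_*$ that are *honest*, meaning valid for every $m$. When $W$ is monotone, each school is right about one side.

- Mallows' criterion gives the best lower limit whenever the risk curve is regular in the sense of (2.4). This holds to second order, so the skewness described by Chiu is part of the bound (Theorem 2 and Corollary 1).
- A plug-in rule gives the best upper limit when $m$ has Sobolev smoothness $9/2$ (Theorem 4).

For general smooth kernels, Theorem 3 gives the asymptotically shortest honest interval at all nonconstant functions of smoothness greater than $9/4$.

The closest work on honest inference is that of Li (1989), Baraud (2004) and Cai and Low (2006). They bound the radius of honest confidence balls from below, even at favourable signals. Donoho (1988) showed that roughness functionals admit confidence statements in one direction only. Armstrong and Kolesár (2018) give sharp limits to adaptation for linear functionals over convex classes. Minimax separation rates are obtained by Kania, Manole, Wasserman and Balakrishnan (2025) for hypotheses about norms, and by Kim and Ramdas (2025) for the index of the smallest of several means.

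Theorem 1 below differs from these results in kind. For a nonnegative quadratic functional, it identifies the whole power envelope at every parameter point, to second order, and attains it with a single statistic. To our knowledge, neither it nor its consequences for the bandwidth were known.

## 2. Confidence limits.

Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $x_\pm=\max(\pm x,0)$.

The slope of the risk is a quadratic functional of the signal:
$$D(\beta)=\tfrac12\beta R'(\beta)=\theta'A_\beta\theta-c(\beta),\tag{2.1}$$
where
$$A_\beta=\operatorname{diag}V(\beta j),\qquad V(u)=-uW'(u)\{1-W(u)\},\qquad c(\beta)=-\sum_j\beta jW'(\beta j)W(\beta j).$$
We call $W$ *monotone* if it is nonincreasing on $[0,\infty)$. This is equivalent to $V\ge0$.

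We begin with an arbitrary nonnegative definite matrix $A$ and the functional $G(\theta)=\theta'A\theta$. Define
$$\hat G(A)=y'Ay-\operatorname{tr}A,\qquad \hat s^2=\max(4y'A^2y-2\operatorname{tr}A^2,\ \operatorname{tr}A^2),$$
$$\hat h=\frac4{3\hat s^2}\Big\{(2z^2+1)\operatorname{tr}A^3+3(z^2+1)(y'A^3y-\operatorname{tr}A^3)_+\Big\},$$
and
$$\bar G=\bar G(A)=\hat G(A)+z\hat s+\hat h,\qquad \bar G(0)=0.\tag{2.2}$$

**THEOREM 1.** *Let $y\sim N(\theta,I)$ in any finite dimension. Let $A$ be nonnegative definite with effective rank $n=\operatorname{tr}A^4/\|A\|^4\ge2$, and put $\epsilon_n=(\log n)^{10}/n$. The following hold with a constant $C$ depending only on $\alpha$.*

(a) *For every $\theta$,* $\ |P_\theta\{G(\theta)\le\bar G\}-(1-\alpha)|\le C\epsilon_n$.

(b) *Let $\tilde G$ be any statistic with $P_\vartheta\{G(\vartheta)\le\tilde G\}\ge1-\alpha-\gamma$ for all $\vartheta$, where $\gamma\ge0$. Then, for every $\theta$ and every $c>G(\theta)$,*
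$$P_\theta(\bar G\ge c)\le P_\theta(\tilde G\ge c)+C(\epsilon_n+\gamma).$$

The competitor $\tilde G$ may be designed for the particular $\theta$ at which the comparison is made. Thus no smoothness or sparsity of $\theta$ can be exploited, even in the terms of order $n^{-1/2}$.

Now suppose that $W$ is monotone, and define
$$L=\inf\{\beta\in B:\ \bar G(A_\beta)\ge c(\beta)\}.\tag{2.3}$$
Throughout, $\inf\emptyset=\max B$ and $\sup\emptyset=\min B$.

By Theorem 1, the test of $R'(\beta)\ge0$ used in (2.3) is most powerful against every alternative signal, up to an error $C\beta(\log T)^{10}$. To pass from the slope to the minimizer we need a condition on the risk curve. Let $0<\kappa<1$ and $I=[e^{-\kappa}\beta_*,e^\kappa\beta_*]$. We call $\theta$ *$\kappa$-regular* if $I\subset B$ and, for $\beta\in B$,
$$\begin{aligned}&R(\beta_*)\le\nu/\kappa,&&\beta D'(\beta)\ge\kappa\nu\ \text{ on }I,\\ &D(\beta)\le-\kappa^3/\beta\ \text{ to the left of }I,\qquad&&D(\beta)\ge0\ \text{ to the right of }I.\end{aligned}\tag{2.4}$$
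Nonconstant smooth functions satisfy this for large $T$ (Lemma 4). Section 3 gives a discontinuous example.

Assumptions 1–3 are stated in Section 4. In brief, they require Gaussian noise with known variance, a smooth kernel, and a nonconstant $m$ of Sobolev smoothness $r>9/4$.

**THEOREM 2.** *Suppose that Assumptions 1 and 2 hold, $W$ is monotone and $T$ is large.*

(a) *For every $\theta$,* $\ P_\theta(L\le\beta_*)\ge1-\alpha-C\beta_*(\log T)^{10}$.

(b) *Let $\theta$ be $\kappa$-regular. Let $\tilde L$ be any statistic such that $P_\vartheta\{\tilde L\le\beta_*(\vartheta)\}\ge1-\alpha-\gamma$ whenever $\|\vartheta-\theta\|^2\le\nu^{2/3}$. Then, for all $b<\beta_*$,*
$$P_\theta(L\le b)\le P_\theta(\tilde L\le b)+C\{\beta_*(\log T)^{10}+\gamma\}.$$

*The constants depend only on $\alpha,\delta,w$ and, in* (b), *$\kappa$.*

A bandwidth selector that does not oversmooth in median is a lower confidence limit with $\alpha=1/2$. This gives the following corollary.

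**COROLLARY 1.** *Under the conditions of Theorem 2, let $\tilde\beta$ be any selector.*

(a) *Suppose that $P_\vartheta\{\tilde\beta>\beta_*(\vartheta)\}\le1/2+\gamma$ for all $\vartheta$. Then, for every $\kappa$-regular $\theta$ and all $b<\beta_*$,*
$$P_\theta(\tilde\beta\le b)\ge P_\theta(\hat\beta\le b)-C\{\beta_*(\log T)^{10}+\gamma\}.$$

(b) *If $\nu^{1/2}\log(\tilde\beta/\beta_*)\to0$ in probability along one sequence of $\kappa$-regular signals, then $\sup_\vartheta P_\vartheta\{\tilde\beta>\beta_*(\vartheta)\}\to1$.*

REMARK 1. For smooth $m$, the slope of Mallows' criterion has skewness of order $T^{-1/10}$. This skewness is what separates Chiu's chi-squared approximation from the normal one. With $\gamma=0$, the error in part (a) is $T^{-1/5}(\log T)^{10}$, which is of smaller order. Part (b) applies to every root-$T$ selector and gives a precise form to Loader's objection.

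We next drop monotonicity and consider two-sided intervals. Put $\ell=(\log T)^2$ and write $A_\beta=A^0_\beta+A^+_\beta-A^-_\beta$, where
$$A^0_\beta=\operatorname{diag}\big[V(\beta j)1\{|\beta j|\le1/\ell\}\big],\qquad A^\pm_\beta=\operatorname{diag}\big[V_\pm(\beta j)1\{|\beta j|>1/\ell\}\big].$$
Let
$$\hat D_0(\beta)=\hat G(A_\beta^0)-c(\beta),\qquad e_\beta=2\ell\|A^0_\beta y\|+\ell^2\|A^0_\beta\|_F,$$
$$D^+(\beta)=\hat D_0(\beta)+e_\beta+\bar G(A^+_\beta)_+,\qquad D^-(\beta)=\hat D_0(\beta)-e_\beta-\bar G(A^-_\beta)_+.$$
The interval has endpoints
$$L_1=\inf\{\beta\in B:D^+(\beta)\ge0\},\qquad U_1=\sup\{\beta\in B:D^-(\beta)\le0\}.$$
Since $D^-\le D^+$, we have $L_1\le U_1$.

A sequence of intervals or limits is *asymptotically honest* if its smallest coverage probability over all signals is at least $1-\alpha-o(1)$. Put
$$\tau_\pm=\Big(8\int V_\pm^2\Big)^{1/2}\Big/\Big(5\int W^2\Big).$$

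**THEOREM 3.** *Under Assumptions 1 and 2, $[L_1,U_1]$ is asymptotically honest. For every $m$ satisfying Assumption 3,*
$$\nu^{1/2}E\log(U_1/L_1)\to(\tau_++\tau_-)\{z\Phi(z)+\phi(z)\}.\tag{2.5}$$
*For every such $m$ and every asymptotically honest interval $[\tilde L,\tilde U]$, the lower limit of $\nu^{1/2}E\log(\tilde U/\tilde L)$ is at least the right side of* (2.5).

Here $\nu\asymp T^{1/5}$. Thus the shortest honest interval has relative length of order $T^{-1/10}$, even at functions whose optimal bandwidth can be estimated at rate $T^{-1/2}$.

We have $\tau_-=0$ exactly when $W$ is monotone. In that case a much sharper upper limit exists. Following the idea of Chiu (1991), we discard the high frequencies. Let $A^1_\beta=\operatorname{diag}[V(\beta j)1\{|j|\le T^{1/10}\}]$ and
$$U=\sup\big\{\beta\in B:\ \hat G(A_\beta^1)-2z\|A_\beta^1y\|-\ell^2\|A_\beta^1\|_F\le c(\beta)\big\}.\tag{2.6}$$

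**THEOREM 4.** *Under Assumptions 1 and 2, with $W$ monotone, $U$ is an asymptotically honest upper limit. Let $m$ satisfy Assumption 3 with $r=9/2$, and put*
$$\tau_0=\frac{2\sigma}5\Big\{\int(m^{(4)})^2\Big\}^{1/2}\Big/\int(m'')^2.$$
*Then $P\{T^{1/2}\log(U/\beta_*)>x\}\to\Phi(z-x/\tau_0)$ for all $x$. Every asymptotically honest upper limit $\tilde U$ satisfies*
$$\liminf P\{T^{1/2}\log(\tilde U/\beta_*)>x\}\ge\Phi(z-x/\tau_0),\qquad x>0.$$

## 3. Examples.

The standard Gaussian kernel has a monotone transfer function. For it,
$$\int W^2=\frac1{2\sqrt\pi},\qquad\int V^2=\frac3{8\sqrt\pi}\{1-2(2/3)^{5/2}+2^{-5/2}\},$$
so $\tau_+\approx0.619$ and $\tau_-=0$. At the 95% level, $z\Phi(z)+\phi(z)\approx1.666$. The shortest honest interval therefore has expected logarithmic length about $1.03\,\beta_*^{1/2}$.

By Corollary 1 of Chiu (1990), the asymptotic variance of $\log\hat\beta$ is $(\tau_+^2+\tau_-^2)\beta_*$. The usual equal-tailed interval around $\hat\beta$ thus has length about $2.43\,\beta_*^{1/2}$. The ratio of the two lengths, 0.425, is the same for all monotone $W$.

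The biweight kernel used by Rice (1984) and Chiu (1990) has an oscillating transfer function. Hence $\tau_->0$, and both ends of the shortest interval lie at relative distance of order $T^{-1/10}$ from $\beta_*$. The ratio of lengths is then between 0.425 and $0.425\sqrt2$.

The function $m(x)=x$ has a jump on the circle. For $j\ge1$,
$$\theta_j^2+\theta_{-j}^2=\{2T\sigma^2\sin^2(\pi j/T)\}^{-1}=T/(2\pi^2\sigma^2j^2)+O(1/T).$$
Integration by parts gives
$$\int_0^\infty V'(u)u^{-1}du=\int_0^\infty V(u)u^{-2}du=\tfrac12\int_0^\infty\{1-W(u)\}^2u^{-2}du>0.$$
By Riemann sums, $\theta'A_\beta\theta$ and its derivative in $\log\beta$ are asymptotic to the same positive multiple of $T\beta$, uniformly on $B$. With (4.10) below, this gives $\beta_*\asymp T^{-1/2}$ and (2.4) for small $\kappa$. For monotone $W$, Theorem 2 therefore applies with error $T^{-1/2}(\log T)^{10}$. Here the signal contributes a fixed share of the variance of $\hat G(A_{\beta_*})$, which is why that variance is estimated in (2.2).

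Theorem 1 does not depend on the Fourier setting. For ridge regression and smoothing splines on any design, the slope of the risk is also a nonnegative quadratic form minus a known constant. The theorem then gives the best test for undersmoothing whenever that form has large effective rank.

We make no claim about small samples, and the logarithmic margins in Theorems 3 and 4 were chosen to simplify the proofs. The lower bounds concern honest procedures. They need not hold if a numerical bound on a high derivative of $m$ is known in advance.

## 4. Assumptions and proofs.

We first prove Theorem 1. We may take $A$ diagonal, $\|A\|=1$ and $n$ large. In this part $\ell=(\log n)^2$, and all constants depend only on $\alpha$. An event is called *rare* if its probability is at most $Ce^{-\ell/C}$.

If $X$ is a polynomial of degree at most two in a Gaussian vector, then
$$P\{|X-EX|>x\operatorname{sd}(X)\}\le Ce^{-x/C}\tag{4.1}$$
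with an absolute constant $C$ [Janson (1997), Theorem 6.7]. If $X$ is the squared norm of a Gaussian vector, then $\operatorname{sd}(X)\le\sqrt2EX$, so $X\le2\ell EX$ outside a rare event.

The following standard Edgeworth expansion is proved in the Appendix.

**LEMMA 1.** *Let $X=\sum\{a_j(\xi_j^2-1)+2b_j\xi_j\}$ have variance one and third cumulant $\zeta$. Suppose that $\rho=\max|a_j|>0$ and $\sum a_j^2\ge8\rho^2$. Then $|\zeta|\le6\rho$. Uniformly in $x$, the distribution function and density of $X$ are*
$$\Phi(x)-\tfrac16\zeta(x^2-1)\phi(x)+O(\rho^2)\quad\text{and}\quad\phi(x)\{1+\tfrac16\zeta(x^3-3x)\}+O(\rho^2).$$
*Also $\log Ee^{uX}=\tfrac12u^2\{1+O(\rho|u|)\}$ for $|u|\le1/(8\rho)$.*

Write $G=G(\theta)$ and $F=\hat G(A)-G$. The variance of $F$ is
$$s^2=s^2(\theta)=2\operatorname{tr}A^2+4\theta'A^2\theta\ge2n.$$
Lemma 1 applies to $F/s$ with $\rho=1/s$. Since $y'A^2y\le3\hat s^2/4$ and $\operatorname{tr}A^2\le\hat s^2$, we always have $0\le\hat h\le C\|A\|$.

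**LEMMA 2.** *Outside a rare event, $\bar G=G+F+zs+O(\ell)$. Moreover,*
$$P_\theta(\bar G<G)=\alpha+O(\ell^2/n),\qquad\sup_xP_\theta(|\bar G-x|\le2s/n)=O(\ell^2/n).\tag{4.2}$$

PROOF. The variable $S=4y'A^2y-2\operatorname{tr}A^2$ has mean $s^2$ and standard deviation at most $4s$. Its covariance with $F$, and the third cumulant of $F$, are respectively
$$\lambda_1=8\operatorname{tr}A^3+16\theta'A^3\theta,\qquad\lambda_2=8\operatorname{tr}A^3+24\theta'A^3\theta.$$
Both are $O(s^2)$. Put
$$h=\{z^2\lambda_1/2-(z^2-1)\lambda_2/6\}/s^2.$$
This is the expression for $\hat h$ with $s^2$ and $\theta'A^3\theta$ in place of their estimates. By (4.1), outside a rare event,
$$\hat s^2=S=s^2+O(\ell s),\qquad\hat s=s+\frac{S-s^2}{2s}+O(\ell^2/s),\qquad\hat h=h+O(\ell/s).$$
This proves the first claim. More precisely, it gives
$$\bar G-G=F_1+zs+h+O(\ell^2/s),\qquad F_1=F+z(S-s^2)/(2s).\tag{4.3}$$

The variable $F_1$ is the centred quadratic form in $y$ with matrix $A+2zA^2/s$. Its variance is $s_1^2=s^2+z\lambda_1/s+O(1)$, and its third cumulant is $\lambda_2+O(s)$. Lemma 1 applies to $F_1/s_1$ with $\rho=O(1/s)$. Furthermore,
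$$\frac{zs+h}{s_1}=z-\frac{(z^2-1)\lambda_2}{6s^3}+O(s^{-2}).$$
In the expansion of $P(F_1<-zs-h)$ the two terms of order $1/s$ therefore cancel, leaving $\alpha+O(s^{-2})$. The density of $F_1$ is $O(1/s)$, so both parts of (4.2) follow from (4.3). □

The next lemma is the main step. Tilting $P_\theta$ by a nonnegative quadratic form has the same effect as putting a Gaussian prior on the signal. We condition this prior on a very thin shell along the boundary of the hypothesis, and show that the likelihood ratio hardly changes.

Mixture priors are classical in quadratic testing problems [Ingster and Suslina (2003)]. The last step follows the argument of Bickel, Chibisov and van Zwet (1981) that first-order efficiency implies second-order efficiency.

**LEMMA 3.** *Fix $\theta$ and $c>G(\theta)$. Let $\Theta$ be the set of $\vartheta$ satisfying*
$$c\le G(\vartheta)\le c+s/n,\qquad\vartheta-\theta\in\operatorname{range}(A),\qquad\|\vartheta-\theta\|^2\le\frac{\ell^2\operatorname{tr}A}{\|A\|\sqrt n}.$$
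*If a test $\psi$ has $E_\vartheta\psi\le\alpha+\gamma$ on $\Theta$, then $E_\theta\psi\le P_\theta(\bar G<c)+C(\epsilon_n+\gamma)$.*

PROOF. Put $d=(c-G)/s$. If $d>3(\log n)^{1/2}$, Lemmas 1 and 2 give $P_\theta(\bar G<c)\ge1-C/n$, and there is nothing to prove. We therefore assume $d\le3(\log n)^{1/2}$.

*Step 1: the Gaussian prior.* For $0<t<1$ let $M=(I-tA)^{-1}$, and let $\Pi_0$ be the prior $\vartheta\sim N(M\theta,M-I)$. The prior mean of $G(\vartheta)-G$ is
$$\theta'A(M^2-I)\theta+\operatorname{tr}A(M-I).$$
It is continuous in $t$, vanishes at zero and is at least $ts^2/2$. We can thus choose $t\le2d/s$ so that $G(\vartheta)$ has prior mean $c$. Put $d_1=ts/2\le d$, and note that $t=O\{(\log n/n)^{1/2}\}$.

The marginal law of $y$ is $P_0=N(M\theta,M)$. By direct calculation and Lemma 1,
$$dP_0/dP_\theta=\exp(d_1F/s-K),\qquad K=\tfrac12d_1^2\{1+O(t)\}.\tag{4.4}$$
The second moment of this ratio is at most $\exp(3d_1^2)\le n^{27}$. By the Cauchy–Schwarz inequality, events that are rare under $P_\theta$ are also rare under $P_0$.

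*Step 2: conditioning on a shell.* The posterior law of $\vartheta$ is $N(\theta+tAy,\,tA)$. Put
$$v=4t\theta'A^3\theta+2t^2n,$$
so that $t^2n\le v\le ts^2$. The posterior mean and variance of $G(\vartheta)$ are
$$g(y)=G+2t\theta'A^2y+t^2y'A^3y+t\operatorname{tr}A^2,$$
$$v(y)=v+8t^2\theta'A^4y+4t^3y'A^5y.$$

Under $P_\theta$, the mean of $v(y)-v$ is $O(tv)$. Its standard deviation is
$$O(t^2\|A^4\theta\|+t^3\sqrt n)=O(t^{3/2}\sqrt v)=O(v\sqrt{t/n}).$$
The standard deviation of $g(y)$ is $O(t\|A^2\theta\|+t^2\sqrt n)=O(\sqrt{tv})$. Since $g(y)$ has mean $c$ under $P_0$,
$$c-E_\theta g(y)=2t\theta'A^2(M-I)\theta+t^2\theta'A^3(M^2-I)\theta+t^2\operatorname{tr}A^3(M-I)=O(tv).$$
Also $tv\le4d^2\le\ell^2$. Let $\omega=\ell^2t+1/n$, so that $\ell\sqrt{t/n}\le\omega$. By (4.1), outside a rare event,
$$v(y)=v\{1+O(\omega)\},\qquad g(y)=c+O(\ell\sqrt{tv}).\tag{4.5}$$

Let $\pi(y)$ be the posterior probability of the shell $c\le G(\vartheta)\le c+\sqrt v/n$. Under the posterior, the quadratic part of $G(\vartheta)$ has matrix $tA^2$. After standardization, Lemma 1 therefore applies with $\rho=t/\sqrt{v(y)}\le n^{-1/2}$.

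By (4.5), the shell corresponds to standardized values $x=O(\ell\sqrt t+1/n)$. The density at such points is
$$\phi(0)\{1+O(x^2+\rho|x|+\rho^2)\}=\phi(0)\{1+O(\omega)\}.$$
Hence, outside a rare event,
$$\pi(y)=\phi(0)n^{-1}\{1+O(\omega)\}.\tag{4.6}$$
Averaging under $P_0$ shows that the prior probability $\bar\pi$ of the shell has the same form.

Let $\Pi$ be $\Pi_0$ conditioned on the shell, and let $P_\Pi$ be the resulting law of $y$. We have $\Pi\le Cn\Pi_0$ and $P_\Pi\le CnP_0$, so rare events remain rare. Also $dP_\Pi/dP_0=\pi(y)/\bar\pi$. By (4.4) and (4.6), outside a rare event,
$$\Lambda=dP_\Pi/dP_\theta=\exp\{d_1F/s-K+O(d_1\ell^2/s+1/n)\}.\tag{4.7}$$

*Step 3: levels under the prior.* Under $\Pi_0$,
$$E\|\vartheta-\theta\|^2\le t^2s^2+2t\operatorname{tr}A\le C(\log n)\operatorname{tr}A/\sqrt n,\qquad E\|A(\vartheta-\theta)\|^2\le ts^2.$$
The first bound uses $\operatorname{tr}A\ge n$. It follows that, outside a set that is rare under $\Pi$, we have $\vartheta\in\Theta$ and
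$$s(\vartheta)\ge s-2\|A(\vartheta-\theta)\|\ge s/2.$$
For such $\vartheta$, $c\ge G(\vartheta)-2s(\vartheta)/n$. Let $\psi^*=1\{\bar G<c\}$. Applying (4.2) at $\vartheta$ gives $E_\vartheta\psi^*\ge\alpha-C\ell^2/n$. Therefore
$$E_\Pi(\psi-\psi^*)\le\gamma+C\ell^2/n.\tag{4.8}$$

*Step 4: comparison of powers.* Put $X=F/s-(d-z)$ and $k=\exp\{K-d_1(d-z)\}$. Since $d_1\le d$,
$$k\le\exp(-d_1^2/4+zd_1)\le e^{z^2}.$$
By Lemma 2 and (4.7), outside a rare event,
$$(\bar G-c)/s=X+O(\ell/s),\qquad k\Lambda=\exp\big[d_1\{X+O(\ell^2/s)\}+O(1/n)\big].$$

We bound $(\psi-\psi^*)(1-k\Lambda)$ from above, taking $C_1$ to be a large constant.

- If $X<-C_1\ell^2/s$, then $\psi^*=1$ and $k\Lambda\le1+C/n$, so the product is at most $C/n$.
- If $X>C_1\ell^2/s$, then $\psi^*=0$ and $k\Lambda\ge1-C/n$, and the same bound holds.
- The event $|X|\le C_1\ell^2/s$ has probability $O(\ell^2/\sqrt n)$. On it, $|1-k\Lambda|=O(\ell^3/\sqrt n)$.
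- On the rare event the product is at most $1+k\Lambda$, whose integral over that event is $O(1/n)$.

Consequently
$$E_\theta(\psi-\psi^*)=E_\theta\{(\psi-\psi^*)(1-k\Lambda)\}+kE_\Pi(\psi-\psi^*)\le C(\ell^5/n+\gamma),$$
by (4.8). Since $\ell^5/n=\epsilon_n$, this is the assertion. □

PROOF OF THEOREM 1. Part (a) is contained in (4.2). Part (b) is Lemma 3 with $\psi=1\{\tilde G<c\}$. □

We now return to the regression problem.

ASSUMPTION 1. The errors are independent $N(0,\sigma^2)$ with $\sigma$ known.

ASSUMPTION 2. The kernel $w$ is a symmetric probability density with finite variance, and $|W^{(k)}(u)|\le C(1+|u|)^{-3}$ for $k=0,1,2$.

ASSUMPTION 3. The function $m$ is fixed, continuous, periodic and nonconstant. Its Fourier coefficients satisfy $\sum|j|^{2r}|m_j|^2<\infty$ for some $r>9/4$.

Assumption 2 covers the Gaussian and biweight kernels. Assumption 3 is weaker than Assumption 2 of Chiu (1990).

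Put $\mu=-W''(0)>0$ and $V_1(u)=uV'(u)$. Assumption 2 gives
$$1-W(u)\asymp\min(u^2,1),\qquad|V(u)|\le C\min(u^4,u^{-2}),\qquad|V_1(u)|\le C\min(u^4,|u|^{-1}).\tag{4.9}$$
As $u\to0$, we have $V(u)\sim\mu^2u^4/2$ and $V_1(u)\sim2\mu^2u^4$. Riemann sums and integration by parts give, uniformly on $B$,
$$c(\beta)\sim q/\beta,\qquad\beta c'(\beta)\sim-q/\beta,\qquad q=\tfrac12\int W^2.\tag{4.10}$$

Likewise, unless $V_\pm\equiv0$, the matrices $\operatorname{diag}V_\pm(\beta j)$ and $A_\beta^\pm$ have norm of order one. The traces of their first four powers are of order $1/\beta$. Their effective ranks thus satisfy $n\asymp1/\beta$ and $\log n\asymp\log T$. From now on $\ell=(\log T)^2$, which leaves the meaning of "rare" unchanged.

Let
$$H(\beta)=\beta^{-1}+\sum_j\min(|\beta j|,1)^4\theta_j^2.$$
If $A$ is diagonal with $|A_{jj}|\le C\min(|\beta j|^4,|\beta j|^{-1})$, then
$$\operatorname{var}(y'Ay)+E\|Ay\|^2\le CH(\beta).\tag{4.11}$$
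For $\kappa$-regular $\theta$, (2.4) and (4.9) give $H(\beta)\le C/\beta$ whenever $\beta\le e^\kappa\beta_*$. They also show that $\sum_{j\ne0}\theta_j^2$ is bounded by a power of $T$.

We use (4.1) uniformly in $\beta$ as follows. Each matrix family above is Lipschitz in $\log\beta$ on each of at most $T$ intervals, and none involves $y_0$. Apply (4.1) on a grid with a number of points polynomial in $T$, and interpolate. For $\kappa$-regular $\theta$ we obtain, outside a single rare event,
$$|F_\beta|\le\ell\operatorname{sd}(F_\beta)+T^{-10},\qquad|F_\beta-F_b|\le\ell\operatorname{sd}(F_\beta-F_b)+T^{-10}\tag{4.12}$$
for all $\beta,b\in B$. Here $F_\beta$ is any of the centred linear or quadratic forms used below.

**LEMMA 4.** *Under Assumptions 2 and 3, put $a=\mu^2\sum j^4|m_j|^2/(2\sigma^2)$. Uniformly on $B$,*
$$D(\beta)=aT\beta^4\{1+o(1)\}-q\beta^{-1}\{1+o(1)\}.\tag{4.13}$$
*Hence $\beta_*\sim\{q/(aT)\}^{1/5}$. Moreover, $\beta D'(\beta)\sim5q\nu$ when $\beta/\beta_*\to1$, and $\theta$ is $\kappa$-regular for some fixed $\kappa$ and all large $T$.*

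PROOF. For $j\ge1$,
$$\theta_j^2+\theta_{-j}^2=2T\sigma^{-2}\Big|\sum_km_{j+kT}\Big|^2.$$
By the Cauchy–Schwarz inequality,
$$\sum_{|j|\le N}|j|^{2r}\Big|\sum_{k\ne0}m_{j+kT}\Big|^2\le C\sum_{|i|>N}|i|^{2r}|m_i|^2\to0.$$
Therefore, for $0<p\le r$ and any sequence $J\to\infty$,
$$\frac{\sigma^2}T\sum_j|j|^{2p}\theta_j^2\to\sum_j|j|^{2p}|m_j|^2,\qquad\sum_{|j|>J}|j|^{2r}\theta_j^2=o(T).\tag{4.14}$$

The functions $V(u)/u^4$ and $V_1(u)/u^4$ are bounded and have limits at zero. Hence, uniformly on $B$,
$$\sum V(\beta j)\theta_j^2\sim aT\beta^4,\qquad\sum V_1(\beta j)\theta_j^2\sim4aT\beta^4.$$
Together with (4.10) and $R(\beta)\le C(T\beta^4+\beta^{-1})$, these relations give all the claims. □

Write $R_\vartheta$ and $D_\vartheta$ for the risk and its slope at a signal $\vartheta$.

**LEMMA 5.** *Let Assumption 2 hold and let $\theta$ be $\kappa$-regular. There is $\kappa_1>0$, depending only on $\kappa$ and $w$, with the following property. If $\|\vartheta-\theta\|^2\le\kappa_1\nu$, then $\beta D_\vartheta'(\beta)\ge\kappa\nu/2$ on $I$, and $\beta_*(\vartheta)$ is the unique zero of $D_\vartheta$ in $I$.*

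PROOF. Put $\eta=\vartheta-\theta$. On $I$ we have $\sum V_1^2(\beta j)\theta_j^2\le C\nu$. Hence
$$|\beta D_\vartheta'(\beta)-\beta D'(\beta)|\le C(\sqrt\nu\|\eta\|+\|\eta\|^2),$$
which gives the first claim.

Integrating (2.4) shows that $R(\beta)\ge R(\beta_*)+\kappa^3\nu$ outside the interior of $I$. Since $R(\beta_*)\le\nu/\kappa$, the difference $R(\beta)^{1/2}-R(\beta_*)^{1/2}$ is at least $\sqrt\nu/C$ there. By the triangle inequality, $|R_\vartheta^{1/2}-R^{1/2}|\le2\|\eta\|$. Thus, for small $\kappa_1$, every minimizer of $R_\vartheta$ is interior to $I$. □

PROOF OF THEOREM 2. If $L>\beta_*$, then $\beta_*<\max B$, so $D(\beta_*)\ge0$. It follows that
$$\bar G(A_{\beta_*})<c(\beta_*)\le\theta'A_{\beta_*}\theta.$$
Part (a) now follows from Theorem 1(a).

For (b), put $\bar D(\beta)=\bar G(A_\beta)-c(\beta)$ and work outside a rare event. By (4.11) and (4.12),
$$\bar D(\beta)=D(\beta)+O(\ell\beta^{-1/2}),\qquad\beta\le e^\kappa\beta_*.$$
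For $\beta\le e^{-\kappa/2}\beta_*$, (2.4) gives $D(\beta)\le-1/(C\beta)$, and so $\bar D(\beta)<0$. It remains to treat $b\in I$ with $b<\beta_*$.

On $I$, the derivatives in $\log\beta$ of $y'A_\beta^ky$ and $\operatorname{tr}A_\beta^k$, for $k=2,3$, are bounded by
$$C\sum_j\min(|\beta_*j|^8,|\beta_*j|^{-3})(y_j^2+1)\le C\ell\nu.$$
Since $\hat s^2\ge\nu/C$ and $\hat h\le C$, the function $z\hat s+\hat h$ is Lipschitz in $\log\beta$ with constant $C\ell\sqrt\nu$.

Now let $\beta\in I$ with $\beta\le b$. By (4.9) and (4.11), the standard deviation of $\hat G(A_b)-\hat G(A_\beta)$ is at most $C\sqrt\nu\log(b/\beta)$. By (2.4) and (4.12),
$$\bar D(b)-\bar D(\beta)\ge(\kappa\nu-C\ell\sqrt\nu)\log(b/\beta)-T^{-10}\ge-T^{-10}.$$
Since $\bar D$ is continuous, $L\le b$ therefore implies $\bar D(b)\ge-T^{-10}$. The second part of (4.2) gives
$$P_\theta(L\le b)\le P_\theta\{\bar G(A_b)\ge c(b)\}+C\ell^2/\nu.\tag{4.15}$$

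Apply Lemma 3 with $A=A_b$, $c=c(b)$ and $\psi=1\{\tilde L>b\}$. This is permitted because $D(b)<0$. For $\vartheta\in\Theta$ we have
$$D_\vartheta(b)\ge0,\qquad\|\vartheta-\theta\|^2\le C\ell^2\sqrt\nu\le\nu^{2/3}.$$
Lemma 5 gives $\beta_*(\vartheta)\le b$, and hence $E_\vartheta\psi\le\alpha+\gamma$. Lemma 3 then yields
$$P_\theta\{\bar G(A_b)\ge c(b)\}\le P_\theta(\tilde L\le b)+C(\ell^5/\nu+\gamma).$$
Combining this with (4.15) proves (b). □

PROOF OF COROLLARY 1. For (a), take $\alpha=1/2$, so that $z=0$ and $\bar G\ge\hat G$. Unless $\hat\beta=\max B$, the slope of Mallows' criterion at $\hat\beta$ is nonnegative, that is, $\hat G(A_{\hat\beta})\ge c(\hat\beta)$. In either case $L\le\hat\beta$. Now apply Theorem 2(b) with $\tilde L=\tilde\beta$.

If (b) fails, then along a subsequence $\tilde\beta$ is an honest lower limit for some $\alpha<1$. Take $b=\beta_*\exp(-\nu^{-1/2})$. Then $D(b)=O(\sqrt\nu)$, while the standard deviation of $\hat G(A_b)$ is of order $\sqrt\nu$. By Lemmas 1 and 2, $P_\theta(L\le b)\ge P_\theta\{\bar D(b)\ge0\}$ stays away from zero. By Theorem 2(b), so does $P_\theta(\tilde\beta\le b)$. This contradicts the hypothesis. □

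The next proof uses the identity of Pratt (1961) between expected length and false coverage. Taking positive parts in $D^\pm$ adapts his device of extending one-sided intervals to a fixed point; see also Brown, Casella and Hwang (1995).

PROOF OF THEOREM 3. Write $G^i=\theta'A^i_\beta\theta$ and $F^i_\beta=\hat G(A^i_\beta)-G^i$ for $i=0,+,-$. Then
$$D=G^0+G^+-G^--c.$$

*Coverage.* Let $\theta$ be arbitrary, and evaluate everything at $\beta_*$. Outside a rare event,
$$|F^0|\le\ell(\sqrt2\|A^0\|_F+2\|A^0\theta\|),\qquad\|A^0\theta\|\le\|A^0y\|+\sqrt{2\ell}\|A^0\|_F.$$
Hence $|F^0|\le e_{\beta_*}$.

If $\beta_*<L_1$, then $D\ge0$ and $D^+<0$. Consequently
$$\hat D_0<0\quad\text{and}\quad\bar G(A^+)<c-G^0\le G^+.$$
Similarly, $\beta_*>U_1$ implies $\hat D_0>0$ and $\bar G(A^-)<G^-$.

The statistic $\hat D_0$ is independent of $\bar G(A^\pm)$, because they use disjoint coordinates. By Theorem 1(a), the probability of noncoverage is at most
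$$\{P(\hat D_0<0)+P(\hat D_0>0)\}\alpha+o(1)\le\alpha+o(1),$$
uniformly in $\theta$.

*Length.* Let $m$ satisfy Assumption 3, where we may suppose $r\le4$. We work outside a rare event. All error bounds below are nonrandom and uniform in $\beta$.

By (4.14), on $B$,
$$H(\beta)\le C(\beta^{-1}+T\beta^4),\qquad G^\pm\le CT(\beta\ell)^{2r}=o(T\beta^4).$$
With (4.11) and (4.12), this gives $D^\pm=D+o(\beta^{-1}+T\beta^4)$. By (4.13), both $D^+$ and $D^-$ have the sign of $D$ outside $I$.

On $I$, because $r>9/4$,
$$G^\pm+\|A_\beta\theta\|^2=O(\nu^{5-2r}\ell^{2r})=o(\sqrt\nu),\qquad\|A^0_\beta\|_F^2=O(\nu\ell^{-9}).$$
Thus $F_\beta^0$ and $e_\beta$ are $o(\sqrt\nu)$, and
$$D^\pm(\beta)=D(\beta)\pm\Big\{F^\pm_\beta+z\Big(\frac2\beta\int V_\pm^2\Big)^{1/2}\Big\}_++o(\sqrt\nu).\tag{4.16}$$
In particular $D^\pm-D=O(\ell\sqrt\nu)$. Both endpoints therefore lie in the range $|\log(\beta/\beta_*)|\le C\ell/\sqrt\nu$.

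In this range,
$$\operatorname{sd}(F^\pm_\beta-F^\pm_{\beta_*})=O(\ell+\sqrt\nu\,\ell^{-9/2}+\nu^{1/4}).$$
The middle term accounts for the coordinates that cross the cutoff $1/\ell$. By (4.12), we may replace $F_\beta^\pm$ by $F_{\beta_*}^\pm$ in (4.16). Lemma 4 then gives
$$\sqrt\nu\log(\beta_*/L_1)=\{\tau_++o(1)\}(Z_++z)_++o(1),$$
where $Z_+$ is $F^+_{\beta_*}$ standardized. The same relation holds for $\sqrt\nu\log(U_1/\beta_*)$, with $\tau_-$ and $Z_-$. If $\tau_-=0$, that quantity is simply $o(1)$.

The variables $Z_\pm$ have variance one and are asymptotically normal by Lemma 1. On the rare event the length is at most $\log T$. Since $E(Z+z)_+=z\Phi(z)+\phi(z)$ for standard normal $Z$, (2.5) follows.

*Lower bound.* Fix $x>0$ and a sign for which $\tau_\pm>0$. Take
$$b=\beta_*\exp(\mp x/\sqrt\nu),\qquad A=\operatorname{diag}V_\pm(bj),\qquad c=\theta'A\theta+|D(b)|.$$
For $\vartheta$ in the set $\Theta$ of Lemma 3, the vector $\vartheta-\theta$ is supported where $V_\pm(bj)>0$. Hence
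$$|D_\vartheta(b)|=|\vartheta'A\vartheta-c|\le s/n=O(\nu^{-1/2}).$$
By Lemma 5, $|\log\{\beta_*(\vartheta)/b\}|\le1/\nu$ for large $T$.

Let $\mathcal J=[\log\tilde L-1/\nu,\ \log\tilde U+1/\nu]$. By honesty, the test $1\{\log b\notin\mathcal J\}$ has level $\alpha+o(1)$ on $\Theta$. Since $|D(b)|/s\to x/\tau_\pm$, Lemmas 1–3 give
$$\liminf P_\theta(\log b\in\mathcal J)\ge\Phi(z-x/\tau_\pm).$$
The expected length of $\mathcal J$ is the integral of these probabilities over $\log b$. Also
$$\int_0^\infty\Phi(z-x/\tau)\,dx=\tau\{z\Phi(z)+\phi(z)\}.$$
Fatou's lemma completes the proof, since the added length $2/\nu$ is $o(\nu^{-1/2})$. □

PROOF OF THEOREM 4. Let $\underline G_\beta$ be the statistic on the left of the inequality in (2.6), and write $A=A^1_\beta$. Then
$$\underline G_\beta=\theta'A\theta+2\theta'A\xi-2z\|A\theta\|-\Delta_\beta,$$
where
$$\Delta_\beta=\ell^2\|A\|_F-(\xi'A\xi-\operatorname{tr}A)+2z(\|Ay\|-\|A\theta\|).$$
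By (4.1), $0\le\Delta_\beta\le2\ell^2\|A\|_F$ outside a rare event.

*Coverage.* If $\beta_*>U$, then $D(\beta_*)\le0$. Since $V\ge0$,
$$\underline G_{\beta_*}>c(\beta_*)\ge\theta'A^1_{\beta_*}\theta.$$
Outside the rare event this forces $\theta'A\xi>z\|A\theta\|$, which has probability at most $\alpha$.

*Limit law.* Let $r=9/2$ and $J=T^{1/10}$. By (4.9) and (4.14),
$$\theta'(A_\beta-A_\beta^1)\theta=o(\beta^4TJ^{-5})=o(\beta^4\sqrt T),\qquad\|A_\beta^1\|_F=O(\beta^4T^{9/20}).$$
Using (4.12), we obtain, uniformly on $B$ and outside a rare event,
$$\underline G_\beta-c(\beta)=D(\beta)+2\theta'A^1_\beta\xi-2z\|A_\beta^1\theta\|+o(\beta^4\sqrt T).\tag{4.17}$$

We have $\|A_\beta^1\theta\|\le C\beta^4\sqrt T$, and the same bound holds for the derivative of $A_\beta^1\theta$ in $\log\beta$. Lemma 4 and (4.12) first give $\log(U/\beta_*)=O(\ell/\sqrt T)$. In this range they allow us to replace $A^1_\beta$ by $A^1_{\beta_*}$ in (4.17).

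By (4.14) and Parseval's identity,
$$2\|A^1_{\beta_*}\theta\|\sim\mu^2\beta_*^4\sqrt T\,\sigma^{-1}\Big(\sum j^8|m_j|^2\Big)^{1/2}=5a\tau_0\beta_*^4\sqrt T.\tag{4.18}$$
In the same range, $D(\beta)\sim5aT\beta_*^4\log(\beta/\beta_*)$. Hence $\sqrt T\log(U/\beta_*)$ converges in law to $\tau_0(z-Z)$, with $Z$ standard normal.

*Lower bound.* We use the usual two-point argument. Fix $x>0$ and $p>x/\tau_0$, and put $b=\beta_*\exp(x/\sqrt T)$. For a fixed integer $J_0$ let
$$f_j=j^4\theta_j1\{|j|\le J_0\},\qquad\vartheta=\theta-pf/\|f\|.$$
Then
$$D_\vartheta(b)=\beta_*^4\sqrt T\{5ax-\mu^2p\|f\|/\sqrt T+o(1)\}.$$
By the identity in (4.18), this is negative for large $T$ if $J_0$ is large enough. Lemma 5 gives $\beta_*(\vartheta)>b$, so honesty implies
$$P_\vartheta(\tilde U>b)\ge1-\alpha-o(1).$$
Since $\|\vartheta-\theta\|=p$, the Neyman–Pearson lemma gives $P_\theta(\tilde U>b)\ge\Phi(z-p)-o(1)$. Letting $p\downarrow x/\tau_0$ finishes the proof. □

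## APPENDIX

**Proof of Lemma 1.** The variance condition is $\sum(2a_j^2+4b_j^2)=1$. For $k\ge2$, the $k$th cumulant of $X$ divided by $k!$ equals
$$2^{k-1}\sum_j(a_j^k/k+a_j^{k-2}b_j^2).$$
Its absolute value is at most $(2\rho)^{k-2}/2$. This gives the bound on $\zeta$ and the statement about $Ee^{uX}$.

Let $\chi$ be the characteristic function of $X$, and put $u_0=1/(8\rho)$. For $|u|\le u_0$, the terms of $\log\chi(u)$ with $k\ge3$ sum to at most $u^2/6$ in modulus. Those with $k\ge4$ sum to $O(\rho^2u^4)$. Hence $|\chi(u)|\le e^{-u^2/3}$ and
$$\big|\chi(u)-e^{-u^2/2}\{1+\zeta(iu)^3/6\}\big|\le C\rho^2(u^4+u^6)e^{-u^2/3}.\tag{A.1}$$

For all $u$,
$$|\chi(u)|=\prod_j(1+4u^2a_j^2)^{-1/4}\exp\Big(-\frac{2u^2b_j^2}{1+4u^2a_j^2}\Big),$$
which decreases in $|u|$. By concavity,
$$\log(1+4u^2a_j^2)\ge(a_j/\rho)^2\log(1+4u^2\rho^2),$$
so $|\chi(u)|\le(1+4u^2\rho^2)^{-2}$. Taking the geometric mean of this bound and $|\chi(u_0)|$ gives
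$$|\chi(u)|\le e^{-u_0^2/6}(1+4u^2\rho^2)^{-1},\qquad|u|>u_0.\tag{A.2}$$

By (A.1) and (A.2), the left side of (A.1) has integral $O(\rho^2)$ over the real line, with or without an extra factor $1/|u|$. Fourier inversion gives both expansions. □
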